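# Repulsive Monte Carlo Without Determinants: A Dimension-Free Variance Inequality and Its Consequences on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte Carlo integration with $n$ nodes drawn from the density proportional to $\prod_{i<j}(1-\Gamma(x_i,x_j))$, where $\Gamma$ is a positive semidefinite kernel bounded by $1$. Our main result is a pair of inequalities that hold for every $n$, every underlying space and every finite reference measure. The average of a square-integrable function over the nodes never has a larger variance than under i.i.d. sampling from the same marginal. If the function $f$ lies in the reproducing kernel Hilbert space of $\Gamma$, the variance is at most $\|f\|^2/n^2$, with sub-Gaussian tails. Both constants are sharp.

On the sphere $\mathbb S^{d-1}$, we obtain unbiased equal-weight quadratures, one of which is never worse than the orthogonal estimator *UnifOrtho*. With $N$ nodes and $d$ fixed, they attain the optimal mean squared error $N^{-1-2s/(d-1)}$ on the Sobolev spaces $H^s$ with $s<(d-1)/2$. For $d\ge5$, they estimate the squared sliced 2-Wasserstein distance between any two measures with finite second moments with mean squared error $O(N^{-1-3/(d-1)})$. No equal-weight rule whose nodes are chosen independently of the measures has a better worst-case rate. These quadratures can be sampled within total variation $\varepsilon$ using $O(n^3\log^2(n/\varepsilon))$ kernel evaluations, with a constant that does not depend on $d$.

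## 1 Introduction

Making the nodes of a Monte Carlo estimator repel each other can bring its mean squared error (MSE) below the order $1/N$ of independent sampling. Most proofs of this effect concern determinantal point processes (DPPs), whose variances can be written down explicitly (Bardenet and Hardy, 2020). On $\mathbb S^2$, for instance, the DPP known as the spherical ensemble integrates Lipschitz functions with an MSE of order $N^{-2}$ (Rider and Virág, 2007; Levi et al., 2024).

Spheres of higher dimension appear in machine learning through the sliced Wasserstein distance (SW). Petrovic, Bardenet and Desolneux (2026) compared repulsive quadratures for this task, and found a defect in each candidate. The spherical ensemble is tied to $d=3$. The harmonic ensemble exists in every dimension, but it has the slower rate $N^{-1-1/(d-1)}$. Pushing points apart by a gradient step has no guarantee on the sphere, and it sometimes increases the variance. *UnifOrtho*, a union of independent orthonormal bases, wins the benchmark in high dimension, but it stays at the rate $1/N$. Their work leaves open whether there is a form of repulsion that works in any dimension, never hurts, and improves the rate.

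We show that there is. Besides being a determinant, the density of the spherical ensemble is proportional to $\prod_{i<j}(1-x_i\cdot x_j)$. We keep this product and replace the inner product by an arbitrary positive semidefinite kernel $\Gamma$ bounded by $1$. The correlation functions are then no longer explicit. Nevertheless, writing $\rho$ for the law of one node and $\|\cdot\|_\Gamma$ for the norm of the reproducing kernel Hilbert space (RKHS) of $\Gamma$, which we assume separable, we prove

$$
\operatorname{Var}\Big(\frac1n\sum_{i=1}^n f(x_i)\Big)\le\min\Big\{\frac{\operatorname{Var}_\rho f}{n},\ \frac{\|f\|_\Gamma^2}{n^2}\Big\}.
\tag{1}
$$

There is no assumption on the dimension, the smoothness of the kernel, or the density of the reference measure.

The first bound in (1) follows from the theory of log-concave polynomials. The second is our main contribution. We obtain it by adding two artificial particles to the system and applying the first bound to them.

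On the sphere, (1) lets us prescribe how much each degree of spherical harmonics is damped. We deduce optimal Sobolev rates for $s<(d-1)/2$, and the optimal rate of equal-weight rules for $SW_2^2$ when $d\ge5$. The same construction makes the bases of *UnifOrtho* repel each other without increasing the variance of any integrand. We also give an approximate sampler whose cost is cubic in $n$, up to logarithms, and polynomial in $d$.

Sections 2 and 3 review repulsive Monte Carlo and the SW distance. Section 4 defines the estimators, Section 5 bounds their variance, and Section 6 gives the sampler. Section 7 discusses limitations. The appendix contains a regularity estimate for the SW integrand and the lower bounds.

## 2 Repulsive Monte Carlo

### 2.1 DPPs and their alternatives

The DPPs built from orthogonal polynomials or Laplace eigenfunctions on an $m$-dimensional space have an MSE of order $N^{-1-1/m}$ for regular integrands (Bardenet and Hardy, 2020; Levi et al., 2024; Tran et al., 2026). Repelled point processes (Hawat et al., 2023) are cheaper, and are proved to reduce the variance in Euclidean space for small enough steps. Rouault et al. (2024) studied Gibbs measures built from a kernel. They proved a concentration inequality that is tighter than for i.i.d. nodes, but does not improve the rate.

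The bounds closest to (1) come from algorithmic discrepancy theory. The Gram–Schmidt walk splits a set of vectors into two groups with a covariance bound that trades balance against robustness (Harshaw et al., 2024). Repeated halving of a large sample leads to kernel thinning (Dwivedi and Mackey, 2024) and to the method of Bansal and Jiang (2025). Such algorithms reach rates like those in (1) up to constant or logarithmic factors, and some are cheaper than our sampler. In (1), the two bounds hold together with constant one, for a law given in closed form.

### 2.2 Isotropic quadratures on the sphere

Let $d\ge2$, $m=d-1$, and let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. Let $Y^\ell_k$, $1\le k\le h_\ell$, be an orthonormal basis of the spherical harmonics of degree $\ell$. For fixed $d$, we have $h_\ell\asymp\ell^{m-1}$. The addition formula reads

$$
\sum_k Y_k^\ell(x)Y_k^\ell(y)=h_\ell\,G_\ell(x\cdot y),
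$$

where $G_\ell$ is the Gegenbauer polynomial normalized by $G_\ell(1)=1$ (Dai and Xu, 2013). For $f\in L^2(\sigma)$, let $E_\ell(f)$ be the squared norm of its component of degree $\ell$, and set $\|f\|_{H^s}^2=\sum_{\ell\ge1}\ell^{2s}E_\ell(f)$.

For a configuration $\Theta=(\theta_1,\dots,\theta_N)$, define

$$
\hat I_\Theta(f)=\frac1N\sum_i f(\theta_i),\qquad S_\ell(\Theta)=\frac1N\sum_{i,j}G_\ell(\theta_i\cdot\theta_j)\in[0,N].
$$

If $O$ is Haar-distributed on $O(d)$, Schur orthogonality gives $\mathbb E[f(Ox)f(Oy)]=\sum_\ell E_\ell(f)G_\ell(x\cdot y)$. Hence

$$
\mathbb E\Big(\hat I_{O\Theta}(f)-\int f\,d\sigma\Big)^2=\frac1N\sum_{\ell\ge1}S_\ell(\Theta)\,E_\ell(f).
\tag{2}
$$

A random configuration is *isotropic* if its law is invariant under $O(d)$. Its estimator is then unbiased, and the variance is given by (2) with the *structure factor* $S_\ell=\mathbb E S_\ell(\Theta)$.

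Independent points have $S_\ell=1$. *UnifOrtho* (Rowland et al., 2019) has $S_\ell=1+(d-1)G_\ell(0)$, which is the variance formula of Petrovic et al. (2026). In particular, it has $S_2=0$ but $S_4=1+3/(d+1)$.

## 3 The sliced Wasserstein distance

**Definition 1.** Let $p\ge1$, and let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite $p$-th moments. Write $\theta_\#\mu$ for the image of $\mu$ under $x\mapsto\theta\cdot x$. Then

$$
SW_p^p(\mu,\nu)=\int f^{(p)}_{\mu,\nu}\,d\sigma,\qquad f^{(p)}_{\mu,\nu}(\theta)=W_p^p(\theta_\#\mu,\theta_\#\nu).
$$

The integrand is Lipschitz (Bayraktar and Guo, 2021), but in general not $C^1$. The Lipschitz property gives an MSE of order about $N^{-1-1/m}$ for spherical harmonic control variates (Leluc et al., 2024), and $N^{-1-2/m}$ for stratification or nearest-neighbour control variates (Leluc et al., 2025). Sisouk et al. (2025) survey the sampling strategies in use. Smooth measures are studied in the preprint arXiv:2612.26989; we assume no smoothness.

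For $p\ge2$, the integrand is also semiconcave, which is worth an extra half derivative.

**Lemma 2.** Let $p\ge2$ and $V=\int|x|^p\,d\mu+\int|y|^p\,d\nu$. There is $C=C(d,p)$ such that, for all $D\ge1$,

$$
\sum_{D\le\ell<2D}E_\ell\big(f^{(p)}_{\mu,\nu}\big)\le CV^2D^{-3}.
$$

The proof is in Appendix A.1. The same exponent governs the approximation of zonoids (Bourgain et al., 1989) and the nonadaptive randomized integration of convex functions (Katscher et al., 1996).

## 4 New candidate estimators

### 4.1 Jastrow ensembles

Products of pair factors are named after Jastrow (1955).

**Definition 3 (Jastrow ensemble).** Let $w$ be a finite measure on a measurable space $\mathbb X$. Let $\varphi$ be a measurable map from $\mathbb X$ to the closed unit ball of a separable real Hilbert space $\mathbb H$, and set $\Gamma(x,y)=\langle\varphi(x),\varphi(y)\rangle$. Assume that

$$
Z_n(w)=\int\prod_{1\le i<j\le n}\big(1-\Gamma(x_i,x_j)\big)\,dw(x_1)\cdots dw(x_n)
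$$

is positive. The Jastrow ensemble $\mathrm J_n(\Gamma,w)$ is the law on $\mathbb X^n$ with density $q=Z_n(w)^{-1}\prod_{i<j}(1-\Gamma(x_i,x_j))$ with respect to $w^{\otimes n}$.

We write $q_j$ for the function obtained by integrating $n-j$ variables of $q$ against $w$. Thus $\rho=q_1w$ is the law of each node. For $u\in\mathbb H$, we write $u(x)=\langle u,\varphi(x)\rangle$. These functions form the RKHS of $\Gamma$, and the RKHS norm of a function is the least $\|u\|$ among its representatives.

With $w=\sigma$ and $\Gamma(x,y)=x\cdot y$, we recover the circular unitary ensemble when $d=2$, and the spherical ensemble when $d=3$ (Krishnapur, 2009). More generally, for $0<\beta\le2$, the power series of $1-(1-t)^{\beta/2}$ has nonnegative coefficients that sum to one. The logarithmic gas $\prod_{i<j}|x_i-x_j|^\beta$ on any sphere, in any external field, is therefore a Jastrow ensemble.

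### 4.2 Repelled templates on the sphere

We treat single points and orthonormal bases together.

**Definition 4.** Let $T$ be a configuration of $b$ points of $\mathbb S^{d-1}$, called the *template*. Let $a_\ell\ge0$, $\ell\ge1$, satisfy $\sum_\ell a_\ell<1$. On $\mathbb X=O(d)$, define

$$
\Gamma(O,O')=\sum_{\ell\ge1:\ S_\ell(T)>0}\frac{a_\ell}{b\,S_\ell(T)}\sum_{t,t'\in T}G_\ell(Ot\cdot O't').
$$

Draw $(O_1,\dots,O_n)\sim\mathrm J_n(\Gamma,\mathrm{Haar})$. The *repelled template quadrature* uses the $N=nb$ nodes $\Theta=(O_it)_{i\le n,\,t\in T}$.

To see that Definition 3 applies, set $\Phi_{\ell k}(O)=\sum_{t\in T}Y_k^\ell(Ot)$, and let $\varphi$ have coordinates

$$
\varphi_{\ell k}=\Big(\frac{a_\ell}{b\,h_\ell\,S_\ell(T)}\Big)^{1/2}\Phi_{\ell k}.
\tag{3}
$$

The addition formula gives $\langle\varphi(O),\varphi(O')\rangle=\Gamma(O,O')$ and $\|\varphi\|^2\le\sum_\ell a_\ell<1$. The kernel is invariant under simultaneous left multiplication. Hence $q_1\equiv1$, each $O_i$ is Haar-distributed, and $\Theta$ is isotropic.

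When $T$ is one point, the nodes have density proportional to $\prod_{i<j}\big(1-\sum_\ell a_\ell G_\ell(\theta_i\cdot\theta_j)\big)$. When $T$ is an orthonormal basis, we obtain a repulsive version of *UnifOrtho*.

We use the following *default weights*. Let $L$ be the least positive integer with $Lh_L\ge n$, and set

$$
a_\ell=\frac1{12\,\ell}\Big[\frac1{(1+\log\ell)^2}+\frac1{(1+\log(L/\ell))^2}\Big]\quad(\ell\le L),\qquad a_\ell=0\quad(\ell>L).
\tag{4}
$$

They sum to at most $1/2$. Indeed, $\sum_\ell\ell^{-1}(1+\log\ell)^{-2}\le2$. Moreover, the sum of $1/\ell$ over each interval $(Le^{-j-1},Le^{-j}]$ is at most $2$, so the second series is at most $2\sum_{j\ge0}(1+j)^{-2}<4$.

## 5 On the variance of Jastrow ensembles

### 5.1 The main inequality

**Theorem 5.** Let $n\ge1$ and $(x_1,\dots,x_n)\sim\mathrm J_n(\Gamma,w)$, with one-point marginal $\rho$.

(i) For all $f\in L^2(\rho)$ and all measurable $z\ge0$,

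$$
\operatorname{Var}\sum_i f(x_i)\le n\operatorname{Var}_\rho f,\qquad \mathbb E\prod_i z(x_i)\le\Big(\int z\,d\rho\Big)^n.
$$

(ii) For all $u\in\mathbb H$, the sum $U=\sum_i u(x_i)$ satisfies

$$
\operatorname{Var}U\le\|u\|^2,\qquad \mathbb E\,e^{U-\mathbb EU}\le e^{\|u\|^2/2}.
$$

We need two lemmas. For finite $\mathbb X$, they express that $Z_n$ is a Lorentzian, or strongly log-concave, polynomial in the weights $w$ (Anari et al., 2019; Brändén and Huh, 2020). This property of $Z_n$ appears in Lee et al. (2025), in the language of graph homomorphisms. We give a direct proof on a general space, using the trickle-down argument of Oppenheim (2018).

**Lemma 6.** Assume $\sup\|\varphi\|<1$, $w\ne0$ and $n\ge2$. Then $\operatorname{Cov}(f(x_1),f(x_2))\le0$ for every bounded measurable $f$.

**Proof:** We use induction on $n$, simultaneously for all $w$. Set $Q(f,f')=\mathbb E[f(x_1)f'(x_2)]$. We must show that $Q(f,1)=0$ implies $Q(f,f)\le0$.

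For $n=2$,

$$
Z_2(w)\,Q(f,f)=\Big(\int f\,dw\Big)^2-\Big\|\int f\varphi\,dw\Big\|^2,
$$

so $Q$ is nonpositive on the hyperplane $\{\int f\,dw=0\}$. If $Q(f,1)=0$ and $Q(f,f)>0$, then $Q$ is positive definite on the plane spanned by $1$ and $f$. That plane meets the hyperplane nontrivially, a contradiction.

Let $n\ge3$. Let $\mathsf K$ be the self-adjoint Markov operator on $L^2(\rho)$ given by $\mathsf Kf(x_1)=\mathbb E[f(x_2)\mid x_1]$. Conditionally on $x_3$, the other nodes follow $\mathrm J_{n-1}\big(\Gamma,(1-\Gamma(x_3,\cdot))w\big)$. The induction hypothesis gives

$$
\langle f,\mathsf Kf\rangle=\mathbb E\big[\mathbb E[f(x_1)f(x_2)\mid x_3]\big]\le\mathbb E\big[\mathsf Kf(x_3)^2\big]=\langle f,\mathsf K^2f\rangle.
$$

By density, this extends to all $f\in L^2(\rho)$. So the spectrum of $\mathsf K$ avoids $(0,1)$.

The density $q$ is bounded above and below by positive constants. The law of $(x_1,x_2)$ therefore dominates $c\,\rho\otimes\rho$ for some $c>0$, and $\mathsf K$ has norm at most $1-c$ on centered functions. Its spectrum on centered functions is thus nonpositive. $\square$

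**Lemma 7.** Assume $\sup\|\varphi\|<1$ and $w\neq0$, and let $q_1$ be the one-point density of $\mathrm J_n(\Gamma,w)$. For every finite measure $w'$,

$$
Z_n(w')\le Z_n(w)\Big(\int q_1\,dw'\Big)^n.
$$

**Proof:** The case $n=1$ is an identity. Let $n\ge2$, $w_t=(1-t)w+tw'$ and $Z(t)=Z_n(w_t)$. For $0<t<1$, we can write $w'-w=fw_t$ with $f$ bounded. Under $\mathrm J_n(\Gamma,w_t)$,

$$
\frac{Z'}{Z}=n\,\mathbb Ef(x_1),\qquad \frac{Z''}{Z}=n(n-1)\,\mathbb E[f(x_1)f(x_2)]\le\frac{n-1}{n}\Big(\frac{Z'}{Z}\Big)^2,
$$

by Lemma 6. So $Z^{1/n}$ is concave on $[0,1]$, and lies below its tangent at $0$. Since $Z'(0)/Z(0)=n(\int q_1\,dw'-1)$, the claim follows. $\square$

**Proof of Theorem 5:** We may assume $\sup\|\varphi\|<1$. The general case follows by replacing $\varphi$ with $r\varphi$ and $u$ with $u/r$, and letting $r\uparrow1$. For bounded $f$ and $z$ this limit is dominated convergence, and unbounded ones are then handled by truncation.

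The variance bound in (i) follows from Lemma 6 by expanding the variance. The product bound is Lemma 7 with $w'=zw$.

For (ii), fix $v\in\mathbb H$ with $\|v\|<1$. Enlarge $\mathbb X$ by two new points $o$ and $g$, with

$$
\varphi(o)=0,\qquad\varphi(g)=v.
$$

On the enlarged space, consider the ensemble of $n+2$ nodes with reference measure $w_\epsilon=w+\epsilon\delta_o+\epsilon\delta_g$. Let $Q_\epsilon(f,f')=\mathbb E[f(x_1)f'(x_2)]$ for this ensemble.

By Lemma 6, $Q_\epsilon$ is nonpositive on a hyperplane. It is therefore not positive definite on the span of the indicators $1_o$ and $1_g$. Since $Q_\epsilon(1_o,1_o)>0$, this means

$$
Q_\epsilon(1_o,1_o)\,Q_\epsilon(1_g,1_g)\le Q_\epsilon(1_o,1_g)^2.
\tag{5}
$$

Multiply each entry of $Q_\epsilon$ by $Z_{n+2}(w_\epsilon)/(\epsilon^2Z_n(w))$, and let $\epsilon\to0$. In the limit, the remaining $n$ nodes are integrated against $w$. A node at $o$ interacts with nothing. A node at $g$ contributes the factor

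$$
\Pi_v=\prod_{i=1}^n\big(1-v(x_i)\big),
$$

and two nodes at $g$ interact with each other through the factor $1-\|v\|^2$. The three entries of (5) thus converge to

$$
1,\qquad(1-\|v\|^2)\,\mathbb E\Pi_v^2,\qquad\mathbb E\Pi_v,
$$

where the expectations now refer to the original ensemble $\mathrm J_n(\Gamma,w)$. So (5) becomes

$$
\operatorname{Var}\Pi_v\le\|v\|^2\;\mathbb E\Pi_v^2.
\tag{6}
$$

Take $v=tu$. As $t\to0$, we have $\Pi_{tu}=1-tU+O(t^2)$ uniformly in the nodes. Dividing (6) by $t^2$ and letting $t\to0$ gives $\operatorname{Var}U\le\|u\|^2$.

This bound does not depend on $w$. The second derivative of $t\mapsto\log\mathbb Ee^{tU}$ is the variance of $U$ under $\mathrm J_n(\Gamma,e^{tu}w)$, so it is at most $\|u\|^2$ for all $t$. Integrating twice gives the last claim. $\square$

We make three comments.

First, the two parts combine. For any $f\in L^2(\rho)$, the standard deviation of $\frac1n\sum_if(x_i)$ is at most

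$$
\inf_{u\in\mathbb H}\Big\{\sqrt{\frac{\operatorname{Var}_\rho(f-u)}{n}}+\frac{\|u\|}{n}\Big\}.
$$

The ensemble thus behaves as if the whole RKHS served as control variates, although no regression is solved.

Second, the theorem gives nonasymptotic confidence intervals. By (i) with $z=e^{\lambda f}$, every Chernoff bound for i.i.d. nodes remains valid. By (ii), the error on an RKHS function $u$ exceeds $t$ with probability at most $2\exp(-n^2t^2/(2\|u\|^2))$.

Third, the constants are sharp. Part (i) is an equality when $\Gamma=0$. For (ii), take $w$ uniform on $\{-1,1\}$ and $\varphi(x)=\sqrt a\,x$. As $n\to\infty$ along even integers, $\sum_ix_i$ converges, with its moments, to the law on $2\mathbb Z$ with weights $\exp(-\operatorname{artanh}(a)k^2/2)$. The limiting variance of $\sqrt a\sum_ix_i$ tends to $1$ as $a\to0$.

Because $w$ is arbitrary, any target can be integrated without bias.

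**Corollary 8.** Assume $\sup\|\varphi\|<1$. For every $n\geq2$ and every probability measure $\pi$ on $\mathbb X$, there is a bounded $\psi$ such that $\mathrm J_n(\Gamma,e^\psi\pi)$ has one-point marginal $\pi$. It then satisfies (1) with $\rho=\pi$.

**Proof:** Carlier and Laborde (2020) prove the following. If $H$ is bounded above and below by positive constants, there are bounded $\psi_1,\dots,\psi_n$, unique up to additive constants, such that $H\,e^{\sum_i\psi_i(x_i)}\,\pi^{\otimes n}$ has all marginals equal to $\pi$. Apply this to $H=\prod_{i<j}(1-\Gamma(x_i,x_j))$. By symmetry and uniqueness, the $\psi_i$ differ by constants. $\square$

In general, $\psi$ is not explicit. On the sphere, symmetry makes it constant.

### 5.2 Consequences on the sphere

**Theorem 9.** For every $d\ge2$, $n\ge1$, template $T$ and weights $(a_\ell)$, the quadrature of Definition 4 is unbiased, and for every $f\in L^2(\sigma)$,

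$$
\operatorname{Var}\hat I_\Theta(f)\le\frac1N\sum_{\ell\ge1}S_\ell(T)\,\min\Big\{1,\frac{h_\ell}{n\,a_\ell}\Big\}\,E_\ell(f).
$$

In particular, it is never worse than $n$ independent rotations of $T$.

**Proof:** By (2) with $f=Y_k^\ell$, we have $\operatorname{Var}\sum_i\Phi_{\ell k}(O_i)=NS_\ell$ and $\operatorname{Var}\Phi_{\ell k}(O_1)=b\,S_\ell(T)$. Theorem 5(i) then gives $S_\ell\le S_\ell(T)$.

If $a_\ell S_\ell(T)>0$, then (3) shows that $\Phi_{\ell k}$ is represented by a vector of squared norm $b\,h_\ell S_\ell(T)/a_\ell$. Theorem 5(ii) then gives $S_\ell\le S_\ell(T)\,h_\ell/(na_\ell)$. Insert both bounds into (2). $\square$

With a one-point template, the quadrature is never worse than i.i.d. sampling. With an orthonormal basis, it is never worse than *UnifOrtho*, and it still integrates quadratic forms exactly.

The next result shows that, in every dimension, Theorem 9 halves the variance on as many harmonics as a never-worse rule can, up to a factor of four.

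**Proposition 10.** Any isotropic $N$-point configuration that is never worse than i.i.d. sampling satisfies

$$
\sum_{\ell\ge1}h_\ell(1-S_\ell)\le N-1.
$$

In particular, it can halve the variance on a set $\Lambda$ of degrees only if $\sum_{\ell\in\Lambda}h_\ell<2N$. Conversely, if $\sum_{\ell\in\Lambda}h_\ell<N/2$, some Jastrow ensemble does so and is never worse than i.i.d. sampling.

**Proof:** Being never worse means $S_\ell\le1$ for all $\ell\ge1$. For $0<r<1$, the Poisson kernel

$$
P_r(x,y)=\sum_{\ell\ge0}r^\ell h_\ell G_\ell(x\cdot y)=\frac{1-r^2}{|rx-y|^d}
$$

is positive. Hence

$$
0\le\frac1N\,\mathbb E\sum_{i\ne j}P_r(\theta_i,\theta_j)=N-1-\sum_{\ell\ge1}r^\ell h_\ell(1-S_\ell).
$$

Let $r\uparrow1$. For the converse, apply Theorem 9 to a one-point template, with $a_\ell=2h_\ell/N$ on $\Lambda$ and $a_\ell=0$ elsewhere. $\square$

Since $h_2=d(d+1)/2-1$, an isotropic equal-weight rule with $N<d(d+1)/2$ nodes that is exact on quadratic forms must be worse than i.i.d. sampling on some integrand. The variance increase of *UnifOrtho* observed by Rowland et al. (2019) and explained by Petrovic et al. (2026) is thus unavoidable in that range.

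### 5.3 Rates of convergence

We now fix $d$ and $T$. The constants $c,C>0$ may depend on $d$, $T$, $s$ and $p$, but not on $N$ or on the integrand. By an *equal-weight rule* we mean an estimator $\hat I_\Theta$, where $\Theta$ has any law that does not depend on the integrand.

**Theorem 11.** Consider the quadrature of Definition 4 with the default weights (4), and let $N\ge2$.

(a) For $f\in H^s$,

$$
\operatorname{Var}\hat I_\Theta(f)\le C\|f\|_{H^s}^2\times
\begin{cases}
N^{-1-2s/(d-1)}&\text{if }0\le s<(d-1)/2,\\
N^{-2}&\text{if }s>(d-1)/2.
\end{cases}
$$

(b) For $p\ge2$ and $V$ as in Lemma 2,

$$
\mathbb E\Big(\hat I_\Theta\big(f^{(p)}_{\mu,\nu}\big)-SW_p^p(\mu,\nu)\Big)^2\le CV^2\times
\begin{cases}
N^{-1-3/(d-1)}&\text{if }d\ge5,\\
N^{-2}\log^3N&\text{if }d=4,\\
N^{-2}&\text{if }d\le3.
\end{cases}
$$

(c) Every equal-weight rule with $N$ nodes has worst-case MSE at least $cN^{-1-2s/(d-1)}$ on the unit ball of $H^s$. For $SW_2^2$, it has MSE at least $cN^{-1-3/(d-1)}$ for some pair of measures supported in the unit ball.

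**Proof:** We have $L\asymp N^{1/m}$ and $S_\ell(T)\le b$. For $\ell\le L$, each of the two terms of (4) gives a bound:

$$
\frac{h_\ell}{na_\ell}\le C\Big(\frac\ell L\Big)^m\big(1+\log(L/\ell)\big)^2,\qquad
\frac{h_\ell}{na_\ell}\le C\,\frac{\ell^m(1+\log\ell)^2}{N}.
$$

For $\ell>L$, we use $S_\ell\le b$. Therefore, for all $\ell\ge1$ and any fixed $s\in[0,m/2)$,

$$
S_\ell\le C\min\Big\{1,\Big(\frac\ell L\Big)^{2s}\Big\},\qquad
S_\ell\le C\min\Big\{1,\frac{\ell^m(1+\log\ell)^2}{N}\Big\}.
\tag{7}
$$

Part (a) follows from (2) and (7).

For (b), group the degrees into blocks $D\le\ell<2D$, with $D$ a power of two, and use Lemma 2. If $m\ge4$, choose $s$ with $3<2s<m$. The first bound in (7) gives a variance of at most

$$
\frac{CV^2}N\sum_DD^{-3}\min\{1,(D/L)^{2s}\}\le\frac{CV^2}{NL^3}.
$$

If $m\le3$, use the second bound in (7). The sum $\sum_DD^{-3}\min\{1,D^m(1+\log D)^2/N\}$ is $O(N^{-1}\log^3N)$ for $m=3$, and $O(N^{-1})$ for $m\le2$.

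Part (c) is proved in Appendix A.2. $\square$

A single ensemble thus attains the optimal Sobolev rate for all $s<(d-1)/2$ at once, with no logarithmic loss. For $1\le p<2$ and $d\ge4$, part (a) with $s=1$ gives the rate $N^{-1-2/(d-1)}$ for $SW_p^p$.

## 6 Sampling

Assume in this section that $n\ge2$, that $w$ is a probability measure, that $q_1\equiv1$, and that $\|\varphi\|^2\le1/2$. These conditions hold for Definition 4 with the default weights.

The sampler runs a discrete Markov chain on a pool of candidates, which it refreshes a few times. This use of random pools follows Anari and Dereziński (2020).

**Algorithm 1.** Given $\varepsilon\in(0,1/2)$, set

$$
M=n+5n^2,\qquad R=\lceil\log_2(2/\varepsilon)\rceil,\qquad J=\Big\lceil n\log\frac{4R^2(n^2+n\log M)}{\varepsilon^2}\Big\rceil.
$$

Start from $n$ i.i.d. draws from $w$, and repeat the following round $R$ times.

1. Let $y_1,\dots,y_n$ be the current nodes. Draw $y_{n+1},\dots,y_M$ i.i.d. from $w$, and set $I=\{1,\dots,n\}$.
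2. Repeat $J$ times: remove a uniformly chosen index from $I$, then add an index $j\notin I$ with probability proportional to $\prod_{i\in I}(1-\Gamma(y_i,y_j))$.
3. Take $(y_i)_{i\in I}$, in uniformly random order, as the new nodes.

**Theorem 12.** Under the above assumptions, the output of Algorithm 1 is within total variation $\varepsilon$ of $\mathrm J_n(\Gamma,w)$. The algorithm uses $O(n^2\log(1/\varepsilon))$ draws from $w$, and $O(n^3\log^2(n/\varepsilon))$ kernel evaluations and real arithmetic operations. The implied constants are absolute.

**Proof:** *The inner loop.* Given the pool $\mathbf y$, let $\pi_{\mathbf y}$ be the law on $n$-subsets $I$ of $\{1,\dots,M\}$ proportional to $q(y_I)$. We use two published results.

- A homogeneous multiaffine polynomial of degree $n$ whose support consists of all $n$-subsets is strongly log-concave if each of its partial derivatives of order $n-2$ has a Hessian with at most one positive eigenvalue (Brändén and Huh, 2020, Theorem 2.30).
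- If the generating polynomial of a law on $n$-subsets is strongly log-concave, one remove-and-add step contracts the relative entropy to that law by a factor $1-1/n$ (Cryan et al., 2021, Lemma 11, together with data processing).

For $\pi_{\mathbf y}$, each nonzero Hessian has off-diagonal entries $c_ic_j(1-\Gamma(y_i,y_j))$ with $c_i\geq0$, and a zero diagonal. It equals $cc^{\mathsf T}$ minus a Gram matrix minus a nonnegative diagonal matrix. It therefore has at most one positive eigenvalue, and both results apply.

Each factor $1-\Gamma$ lies in $[1/2,3/2]$, so the initial relative entropy is at most $n^2+n\log M$. By Pinsker's inequality, step 2 ends within total variation $\varepsilon/(2R)$ of $\pi_{\mathbf y}$. It thus suffices to show that $R$ *ideal* rounds, in which $I$ is drawn exactly from $\pi_{\mathbf y}$, come within $\varepsilon/2$ of $\mathrm J_n(\Gamma,w)$.

*Invariance.* Draw $I$ uniformly, draw $y_I$ from $\mathrm J_n(\Gamma,w)$, and draw the other entries of the pool i.i.d. from $w$. The conditional law of $I$ given $\mathbf y$ is then $\pi_{\mathbf y}$. So the ideal round preserves $\mathrm J_n(\Gamma,w)$.

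*Minorization.* Set $B(\mathbf y)=\binom Mn^{-1}\sum_Iq(y_I)$. Start an ideal round from the nodes $\mathbf x$, and count only the outcomes in which $I$ consists of fresh indices. By Jensen's inequality, the law of the output has density at least

$$
\frac{\binom{M-n}{n}}{\binom Mn}\;\frac{q(\mathbf x')}{\mathbb E[B(\mathbf y)]}
\tag{8}
$$

at $\mathbf x'$. Here $2n$ entries of the pool, indexed by a set $F$, are frozen at $\mathbf x$ and $\mathbf x'$, and the others are i.i.d. from $w$.

The first factor in (8) is at least $1-n^2/M\ge4/5$. A uniform $n$-subset contains a given $j$-subset with probability at most $\frac{n!}{(n-j)!}(M-n)^{-j}$. With $\alpha=(M-n)^{-1}\sum_{i\in F}\delta_{y_i}$, we get

$$
\mathbb E[B(\mathbf y)]\le\sum_{j=0}^n\ \sum_{I_0\subset F,\ |I_0|=j}\frac{n!}{(n-j)!}\,\frac{q_j(y_{I_0})}{(M-n)^j}\le\frac{Z_n(w+\alpha)}{Z_n(w)}.
$$

The last inequality holds because each summand occurs in the expansion of $\int q\,d(w+\alpha)^{\otimes n}$, whose other terms are nonnegative. Lemma 7 and $q_1\equiv1$ bound the last ratio by

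$$
\Big(1+\frac{2n}{M-n}\Big)^n\le e^{2/5}.
$$

Since $\frac45e^{-2/5}>\frac12$, an ideal round from any state dominates $\frac12\mathrm J_n(\Gamma,w)$. After $R$ ideal rounds, the distance is at most $2^{-R}\le\varepsilon/2$.

*Cost.* We maintain the products $\prod_{i\in I}(1-\Gamma(y_i,y_j))$ for all $j\le M$. Initializing them costs $O(nM)$ per round, and each remove-and-add step costs $O(M)$. The total is $O(RJM)$. $\square$

On the sphere, a kernel evaluation costs $O(b^2(d+L))$ operations, using the three-term recurrence for $G_\ell$. No basis of spherical harmonics is ever computed.

The output of Algorithm 1 is isotropic, so its estimator is exactly unbiased. Since $S_\ell(\Theta)/N\in[0,1]$, its variance exceeds the bounds of Section 5 by at most $\varepsilon\operatorname{Var}_\sigma f$. Taking $\varepsilon=N^{-2}$ preserves all the rates in Theorem 11.

A configuration also needs to be sampled only once. Applying independent Haar rotations to it gives uncorrelated estimators, each with the same variance as the original.

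## 7 Discussion

Theorem 5 shows that fast variance decay does not require a determinantal structure. A product of pair factors built from a bounded kernel suffices, and it never does worse than independent sampling. On the sphere, this gives a counterpart of the spherical ensemble in every dimension and for every number of nodes. It also gives a way of adding repulsion to *UnifOrtho* that cannot increase the variance.

There are three limitations. First, our guarantees stop at the rate $N^{-2}$, so for $d\le3$ they do not match the lower bound for the SW distance. Second, the guaranteed gain at degree $\ell$ only starts once $n$ exceeds $h_\ell$, which grows like $d^\ell$ for fixed $\ell$. Proposition 10 shows that this is inherent to isotropic equal-weight rules that are never worse than i.i.d. sampling. In very high dimension and with few nodes, we therefore guarantee nothing beyond the variance of *UnifOrtho*. Third, our sampler is cubic, and we have not run numerical experiments. A Metropolis update of one node costs only $O(n)$ kernel evaluations, and we do not know whether nearly $n$ such updates suffice.

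## A Appendix

### A.1 Proof of Lemma 2

Every coupling of $\theta_\#\mu$ and $\theta_\#\nu$ lifts to a coupling $\gamma$ of $\mu$ and $\nu$. So $f=f^{(p)}_{\mu,\nu}$ satisfies

$$
f(\theta)=\min_\gamma c_\gamma(\theta),\qquad c_\gamma(\theta)=\int|\theta\cdot(x-y)|^p\,d\gamma(x,y).
$$

Let $\theta_t$ be a great circle traversed at unit speed. Since $p\ge2$, the first two derivatives of $t\mapsto c_\gamma(\theta_t)$ are bounded by $CV$, uniformly in $\gamma$. Taking the minimum over $\gamma$, we obtain for $t>0$

$$
|f(\theta_t)-f(\theta_0)|\le CVt,\qquad f(\theta_t)+f(\theta_{-t})-2f(\theta_0)\le CVt^2.
$$

The second inequality uses the coupling that is optimal at $\theta_0$.

Let $\mathsf A_tf(\theta)$ be the average of $f$ over the points at geodesic distance $t$ from $\theta$, and set $g=\mathsf A_tf-f$. Then $|g|\le CVt$, $g\le CVt^2$ and $\int g\,d\sigma=0$. The last two facts give $\|g\|_1\le2CVt^2$. Since $\mathsf A_t$ multiplies harmonics of degree $\ell$ by $G_\ell(\cos t)$,

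$$
\sum_\ell\big(1-G_\ell(\cos t)\big)^2E_\ell(f)=\|g\|_2^2\le\|g\|_1\|g\|_\infty\le CV^2t^3.
$$

The function $G_\ell(\cos t)$ is an even trigonometric polynomial of degree $\ell$, bounded by $1$. Its second derivative at $0$ is $-\ell(\ell+m-1)/m$. By Bernstein's inequality, its fourth derivative is bounded by $\ell^4$. Hence

$$
1-G_\ell(\cos t)\ge\frac{\ell^2t^2}{2m}-\frac{\ell^4t^4}{24}.
$$

For $t=1/(D\sqrt m)$ and $D\le\ell<2D$, the right-hand side is at least $1/(3m^2)$. The lemma follows. $\square$

### A.2 Proof of Theorem 11(c)

We follow the spherical harmonic method of Bourgain et al. (1989). Let $\Theta$ be any random configuration of $N$ points, and set $S_\ell=\mathbb ES_\ell(\Theta)$. By (2), the MSE on $f\circ O$, averaged over Haar-distributed $O$, equals $\frac1N\sum_{\ell\ge1}S_\ell E_\ell(f)$.

Sum the positive kernel $\frac12(P_r(x,y)+P_r(x,-y))$ over all pairs of nodes, and keep only the diagonal terms. This gives

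$$
N+\sum_{\ell\ge2\text{ even}}r^\ell h_\ell S_\ell\ge\frac12P_r(x,x)\ge\frac1{2(1-r)^m}.
$$

With $1-r=(4N)^{-1/m}$, we obtain

$$
\sum_{\ell\ge2\text{ even}}r^\ell h_\ell S_\ell\ge N.
\tag{9}
$$

*Sobolev spaces.* Suppose the worst-case MSE on the unit ball of $H^s$ is $\eta/N$. Testing on the rotations of $\ell^{-s}Y_1^\ell$ gives $S_\ell\le\eta\,\ell^{2s}$. By (9),

$$
N\le\eta\sum_\ell r^\ell h_\ell\ell^{2s}\le C\eta N^{1+2s/m},
$$

so $\eta\ge cN^{-2s/m}$.

*Sliced Wasserstein distance.* Take $\nu=\sigma$ and $\mu=\frac12(\delta_{\tau e}+\delta_{-\tau e})$, with $e$ a unit vector and $0<\tau\le1$. The monotone coupling of the projections gives

$$
f^{(2)}_{\mu,\nu}(\theta)=\tau^2(\theta\cdot e)^2-2\tau\kappa\,|\theta\cdot e|+\frac1d,\qquad\kappa=\int|y_1|\,d\sigma(y).
$$

For even $\ell\ge2$, the Funk–Hecke eigenvalues of the kernel $|x\cdot y|$ are nonzero and of order $\ell^{-(m+3)/2}$ (Bourgain et al., 1989). Thus $E_\ell(|\theta\cdot e|)\asymp\ell^{-4}$ for these $\ell$. The quadratic term only affects degrees $0$ and $2$, and it cancels the component of degree $2$ for at most one value of $\tau$. Fix any other value. Then $E_\ell(f^{(2)}_{\mu,\nu})\ge c\ell^{-4}$ for all even $\ell\ge2$.

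Since $r^\ell h_\ell\ell^4\le CN^{1+3/m}$ for all $\ell\ge1$, inequality (9) yields

$$
\frac1N\sum_{\ell\ge1}S_\ell\,E_\ell\big(f^{(2)}_{\mu,\nu}\big)\ge cN^{-1-3/m}.
$$

The left-hand side is the MSE averaged over uniformly distributed $e$. Some choice of $e$ therefore attains the bound. $\square$
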